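# At Most One Manufacturer Stays Out: Stable Partitions in Two-Echelon Supply Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supplier that can merge with its manufacturers may prefer to keep a rival. Wadhwa, Walunj and Kavitha showed this for two manufacturers, in a partition form game with linear demand where merged manufacturers sell at a single price. We ask how many rivals are kept, and which ones, when there are $n$ manufacturers of arbitrary sizes. We assume equal price sensitivities, zero costs, quotes that keep all demands nonnegative, and pessimal anticipation.

For every $n$ and every cross-linking factor $\varepsilon<1$, a stable partition leaves at most one manufacturer outside the supplier's coalition. This holds however lost customers are divided among three or more sellers. When they are divided equally, at most $n$ explicit inequalities decide whether a partition is stable. We prove this for all $\varepsilon$ under individual wholesale prices, and for $\varepsilon\ge7/8$ under a common wholesale price. For $\varepsilon>0$ and many manufacturers with independent uniform sizes, stability has a sharp threshold in the spread of the sizes. Above the threshold, with equal division, the probability that a stable partition exists tends to $\sqrt{1-\theta}\,e^{-\theta/2}$ under individual prices, for an explicit $\theta$. It tends to one under a common price when $\varepsilon\ge7/8$.

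## 1 Introduction

Firms in a supply chain (SC) can merge within an echelon or across echelons, and the value of a merger depends on how the other firms are arranged. Wadhwa et al. (2024) model this as a partition form game between one supplier and two manufacturers. A fraction $\varepsilon$ of the customers who reject one seller move to the other. If the manufacturers merge, they quote one price and this flow disappears. For essential products and $\varepsilon$ near one, the grand coalition is then unstable. The supplier's merger with the stronger manufacturer is stable if the ratio of the market sizes exceeds $1+\sqrt2$, and nothing is stable if the ratio is smaller.

With two manufacturers, this outcome has several readings. The supplier takes one partner, it takes half of the industry, and it leaves one rival. These readings disagree in a larger industry, where the outsiders can also merge with each other. We therefore ask: *with $n$ manufacturers, how many stay outside a stable merger, which ones, and when does a stable arrangement exist?*

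Under the assumptions of Section 2, we obtain the following answers.

- **At most one stays out** (Theorem 1). This holds for all $n$, all market shares and all $\varepsilon<1$. It does not depend on how three or more sellers divide lost customers or set prices. The grand coalition can be stable only if $\varepsilon\le\sqrt{2/n}$.
- **Existence is decided by coalitions of the weakest manufacturers** (Theorems 2 and 3). When lost customers are divided equally, we give exact criteria for individual wholesale prices (all $\varepsilon$) and for a common wholesale price ($\varepsilon\ge7/8$). Under individual prices only the weakest manufacturer can stay out.
- **The two contracts differ even in large markets** (Theorem 4). Let sizes be independent and uniform on $[1,\rho]$, and let $\varepsilon>0$. With high probability, nothing is stable if $\rho<(9+\varepsilon)/(7-\varepsilon)$. Above this value, in the two settings just described, the limiting probability of stability lies strictly between zero and one under individual prices, and equals one under a common price.

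Sections 2 and 3 define the game, Section 4 derives the worths, and Section 5 contains the stability results. Three longer proofs are in the Appendix.

**Literature Survey:** The closest work is Wadhwa et al. (2024). We take from it the demand model, the order of moves and the notion of stability. Its stability theorem concerns $n=2$ and $\varepsilon$ near one. Wadhwa and Kavitha (2025, 2026) study the vertical partition for two manufacturers in much greater generality, and leave the coalition formation problem to future work.

Nagarajan and Sošić (2007) study farsighted pricing coalitions among many competitors in one echelon. Guardiola et al. (2007) allow a supplier and many retailers, but the retailers do not compete and the grand coalition is stable.

Several of our tools are known. Lemma 1 is a standard kind of calculation for sequential pricing with linear demand (see Federgruen and Hu, 2016). Bounding payoffs by marginal contributions is central to big boss games (Muto et al., 1988), and the tight-set argument in Theorem 2 is classical for convex games (Shapley, 1971). Theorem 4 uses a formula of Vysotsky (2006), which arose in the study of sticky particles.

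## 2 Model

### 2.1 Coalitions and Partitions

The agents are a supplier $S$ and the manufacturers $N=\{1,\dots,n\}$, with $n\ge2$. The grand coalition is $\mathbb G=N\cup\{S\}$. The shares of the dedicated markets satisfy
$$0<d_1\le\dots\le d_n,\qquad \sum_i d_i=1 .$$
Let $d_C$ be the total share of the manufacturers in a coalition $C$. Write $T_m=\{1,\dots,m\}$ and $t_m=d_{T_m}$.

In a partition of $\mathbb G$, a *seller* is a coalition that contains a manufacturer. The *leader* is the coalition that contains $S$, and the other coalitions are *followers*. We write
$$\mathbb P_{\mathbb G}=\{\mathbb G\},\qquad \mathbb P_j=\{\mathbb G\setminus\{j\},\{j\}\}.$$

### 2.2 Market Segmentation

Each seller quotes one price $p_C$. For a cross-linking factor $\varepsilon\in[0,1)$, its demand is
$$D_C=4d_C-p_C+\varepsilon\sum_{C'\ne C}\pi_{C'C}\,p_{C'} .\tag{1}$$
The sum is over the other sellers, and it is empty if there are none. Otherwise the weights are nonnegative and satisfy $\sum_{C\ne C'}\pi_{C'C}=1$. With $k\ge2$ sellers, *equal division* means $\pi_{C'C}=1/(k-1)$.

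For one or two sellers, (1) is the demand of Wadhwa et al. (2024) with a common price sensitivity $\alpha=\tilde\alpha(1-\gamma)$. If $\bar d$ is the total market size, we measure demand in units of $\bar d/4$ and prices in units of $\bar d/(4\alpha)$. In these units all costs are $O(1-\gamma)$, and we set them to zero. Thus we work in the essential-product limit $\gamma\to1$, with $\varepsilon$ fixed.

### 2.3 Actions and Utilities

The leader quotes a wholesale price $q_C\ge0$ to each follower. If it is a seller, it also quotes its own nonnegative retail price. The followers then play the Nash equilibrium in prices, follower $C$ earning $(p_C-q_C)D_C$. The leader earns the rest of the total revenue $\sum_Cp_CD_C$.

The leader chooses its best *admissible* quote, meaning one at which all resulting demands are nonnegative. Some restriction is necessary. If demands were simply truncated at zero, the leader could raise its own price without bound and earn unbounded revenue through a rival. Wadhwa and Kavitha (2026) use price caps instead, and also study shutdown decisions, which we do not.

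The worth $w_C^{\mathbb P}$ is the resulting utility of $C$ in the partition $\mathbb P$. We study two games, both with equal division:

- In the **individual-price game**, the $q_C$ may differ between followers.
- In the **common-price game**, they must be equal, as in Wadhwa et al. (2024).

Several results need only the following assumption, which both games satisfy.

**A.1** The worths in partitions with at most two sellers are those of one of the two games. In every other partition, the worths are nonnegative and add up to $\sum_Cp_CD_C$, for some weights $\pi$ and some nonnegative prices at which all demands (1) are nonnegative.

## 3 Partition Form Games

Write $x(C)=\sum_{i\in C}x_i$. A *configuration* is a partition $\mathbb P$ with a payoff vector $x$ such that $x(C)=w_C^{\mathbb P}$ for all $C\in\mathbb P$ (Aumann and Drèze, 1974). The *pessimal worth* of a coalition is
$$v(C)=\min_{\mathbb P\ni C}w_C^{\mathbb P}.$$

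**Definition 1 (Stability).** A coalition $C$ *blocks* a configuration if $v(C)>x(C)$. A configuration is *stable* if no coalition blocks it. A partition is stable if it belongs to a stable configuration.

A coalition of $\mathbb P$ never blocks, so this is the notion used by Wadhwa et al. (2024).

## 4 Worths in the $n$-Manufacturer SC

### 4.1 Stackelberg Equilibrium

Consider a partition with $k$ sellers. Let $\delta=\varepsilon/(k-1)$, with $\delta=0$ if $k=1$. Let $Q$ be the $k\times k$ matrix with diagonal entries $1$ and other entries $-\delta$, and let $\mathbf d$ be the vector of the sellers' shares. Under equal division, $D=4\mathbf d-Qp$.

We write a quote as a vector $z$, with $z_C=q_C$ for a follower and $z_C=p_C$ for a leader that sells.

**Lemma 1.** *In both games the leader has a unique optimal quote, and each follower has $p_C-q_C=D_C$ and worth $D_C^2$.*

*(i) In the individual-price game the optimal quote is $z=2Q^{-1}\mathbf d$. Each follower has $D_C\ge d_C$, and a leader that sells has $D_C\ge2d_C$.*

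*(ii) In the common-price game, suppose there are $r\ge1$ followers with total share $b$. For each follower put*
$$\xi_C^*=\frac{2b/r}{2-(r-1)\delta}+\frac{4(d_C-b/r)}{2+\delta}.$$
*Then $D_C=\xi_C^*+(-\min_{C'}\xi_{C'}^*)^+$, where the minimum is over the followers.*

*(iii) With at most one follower the two games coincide. The grand coalition has worth $4$. In $\{\{S\},N\}$ the worths are $2$ and $1$. In $\{\mathbb G\setminus B,B\}$, with $\emptyset\ne B\subsetneq N$ and $b=d_B$, the follower has worth $b^2$ and the leader has worth $F(b)=K-g(b)$, where*
$$K=\frac4{1-\varepsilon^2},\qquad \beta=\frac8{1+\varepsilon}\in(4,8],\qquad g(b)=\beta b(1-b)+2b^2 .$$

The proof is in the Appendix. Part (iii) agrees, in our units, with the limits computed by Wadhwa et al. (2024). We will also use the identities
$$g(b)=2b+(\beta-2)b(1-b)=\beta b-(\beta-2)b^2.$$

### 4.2 A Ceiling on Revenue

The next bound lets us treat all partitions with three or more sellers without solving their pricing games.

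**Lemma 2.** *Consider at least two sellers, arbitrary weights $\pi$, and nonnegative prices with nonnegative demands. Let $C_0$ be a seller with the highest price, and let $h=d_{C_0}$. Then*
$$\sum_Cp_CD_C\le K-\beta h(1-h)-8\sum_{\{C,C'\}}d_Cd_{C'},$$
*where the last sum is over unordered pairs of distinct sellers other than $C_0$.*

*Proof.* Put $p=p_{C_0}$. For $C\ne C_0$, let $f_C=\varepsilon\sum_{C'\ne C,C_0}\pi_{C'C}p_{C'}$ be the flow into $C$ from sellers other than $C_0$. Let $P$ and $f$ be the sums of $p_C$ and of $f_C$ over $C\ne C_0$. Then
$$D_{C_0}=4h-p+\varepsilon P-f,\qquad \sum_{C\ne C_0}D_C=4(1-h)-P+\varepsilon p+f .$$
Hence
$$D_{C_0}+\varepsilon\sum_{C\ne C_0}D_C+(1-\varepsilon)f=4\big(h+\varepsilon(1-h)\big)-(1-\varepsilon^2)p.\tag{2}$$

Fix $C\ne C_0$ and put $s=p_C-\varepsilon p$. Then $s\le(1-\varepsilon)p$ and $0\le D_C\le4d_C-s+f_C$. If $s>0$, it follows that
$$sD_C\le s(4d_C-s)+sf_C\le4d_C^2+(1-\varepsilon)pf_C.$$
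The final bound also holds if $s\le0$, since then $sD_C\le0$. Therefore
$$p_CD_C\le\varepsilon pD_C+(1-\varepsilon)pf_C+4d_C^2 .$$
Sum over $C\ne C_0$, add $pD_{C_0}$, apply (2), and maximize over $p$. This gives
$$\sum_Cp_CD_C\le\frac{4(h+\varepsilon(1-h))^2}{1-\varepsilon^2}+4\sum_{C\ne C_0}d_C^2 .$$
The first term equals $K-\beta h(1-h)-4(1-h)^2$. Expanding $(1-h)^2=(\sum_{C\ne C_0}d_C)^2$ completes the proof. ∎

### 4.3 Pessimal Worths

Under A.1, Lemma 1(iii) gives, for nonempty $T\subseteq N$ and nonempty $B\subsetneq N$,
$$\begin{gathered}v(\mathbb G)=4,\qquad v(N)=1,\qquad v(\{S\})\le2,\qquad 0\le v(T)\le d_T^2,\\ v(\mathbb G\setminus B)\le F(d_B),\ \text{ with equality if }|B|=1.\end{gathered}\tag{3}$$
In the individual-price game, Lemma 1(i) shows that $v(T)=d_T^2$.

A common price can leave a small coalition with nothing. Define
$$c=\frac8{4+\varepsilon},\qquad\kappa=\frac{4-3\varepsilon}{4(4-\varepsilon)},\qquad\phi(t,\mu)=\Big(\min\big\{t,\ c\,(t-\kappa(1-\mu))^+\big\}\Big)^2 .$$
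For $7/8\le\varepsilon<1$ we have $8/5<c<2$ and $1/12<\kappa<1/8$.

**Lemma 3.** *Let $\varepsilon\ge7/8$. In the common-price game, $v(T)=\phi(d_T,\mu_T)$ for every nonempty $T\subseteq N$, where $\mu_T=\min_{i\in N\setminus T}d_i$ and $\mu_N=1$. On $[0,1]^2$, the function $\phi$ is nondecreasing in $\mu$ and $2$-Lipschitz in $t$.*

The proof is in the Appendix.

## 5 Stability Results

Consider a partition with total worth $W$, and define
$$L=K-W,\qquad u_i=W-F(d_i)=g(d_i)-L .$$
In a stable configuration, neither $\{i\}$ nor $\mathbb G\setminus\{i\}$ blocks. By (3),
$$0\le x_i\le u_i\qquad(i\in N).\tag{4}$$

We often use the following observation. If $d_1\le h\le1-d_1$, then $h(1-h)\ge d_1(1-d_1)$. Similarly, $d_i(1-d_i)$ is nondecreasing in $i$, because $d_i+d_l\le1$ for $i\ne l$.

**Lemma 4.** *(i) The sequence $g(d_i)-2d_i$ is nondecreasing. If $T\subseteq N$ and $|T|=m$, then $u(T)\ge u(T_m)+2(d_T-t_m)$.*

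*(ii) Let $B\subseteq N$, $|B|\ge2$ and $b=d_B$. If $u(B)\ge g(b)-L$, then $L\le(\beta-2)b^2/2$.*

*Proof.* We have $g(d_i)-2d_i=(\beta-2)d_i(1-d_i)$. So $T_m$ minimizes $\sum_{i\in T}(u_i-2d_i)$ among sets of size $m$, which gives (i).

For (ii), let $r=|B|$. Since $\sum_{i\in B}d_i^2\ge b^2/r$,
$$0\le u(B)-(g(b)-L)\le(r-1)\Big(\frac{(\beta-2)b^2}r-L\Big).\qquad∎$$

### 5.1 Which Partitions Can Be Stable

**Theorem 1 [At most one outsider].** *Assume A.1.*

*(i) Every stable partition is $\mathbb P_{\mathbb G}$ or one of the $\mathbb P_j$.*

*(ii) If $\mathbb P_{\mathbb G}$ is stable, then $F(d_1)\le4$. This inequality implies $\varepsilon^2\le2(1-\varepsilon)d_1\le2/n$.*

*(iii) If $\mathbb P_j$ is stable, then $d_j-d_1\le d_j^2/2$ and*
$$\sum_{i=1}^n\big(g(d_i)-g(d_1)+d_1^2\big)\ge1.\tag{5}$$

*Proof.* (i) We rule out the other partitions in four cases.

*Three or more sellers.* Lemma 2 gives $L\ge\beta d_1(1-d_1)+8d_1^2>g(d_1)$. Thus $u_1<0$, contrary to (4).

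*The partition $\{\{S\},N\}$.* Its total worth is $3$, so $\mathbb G$ blocks it.

*The partition $\{\mathbb G\setminus B,B\}$, with $2\le|B|<n$.* Put $b=d_B$ and $a=1-b$. Here $L=\beta ab+b^2$ and $x(B)=b^2=g(b)-L$. By (4) and Lemma 4(ii),
$$\beta ab+b^2\le(\beta-2)b^2/2,\qquad\text{so}\qquad a\le\frac{\beta-4}{2\beta}\,b\le\frac b4 .$$
Since $d_1\le a<1/2$, we obtain $g(d_1)\le\beta ab+2a^2<L$. This again contradicts (4).

*The partition $\{\{S\},A,B\}$.* Label the sellers so that $a=d_A\ge b=d_B$. Take the equilibrium prices of this partition. In the partition $\{A\cup\{S\},B\}$, the pair $(p_A,q_B)$ is an admissible quote. It induces the same $p_B$ and earns the leader $W-x(B)$.

We claim that this pair is not the optimal quote $z=2Q^{-1}\mathbf d$. Under individual prices, Lemma 1(i) gives $p_A>q_A=z_A$. Under a common price $q$, equality $(p_A,q)=z$ would give
$$D_A=p_A-q=z_A-z_B=\frac{2(a-b)}{1+\varepsilon}<2a,$$
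whereas $D_A\ge2a$ at the quote $z$. This proves the claim.

By uniqueness of the optimal quote, $W-x(B)<F(b)$, that is, $x(B)>g(b)-L$. If $|B|=1$, this contradicts (4). If $|B|\ge2$, then (4) and Lemma 4(ii) give $L\le(\beta-2)b^2/2<\beta ab$. But Lemma 2 gives $L\ge\beta ab$.

(ii) Here $W=4$, so (4) gives $F(d_1)\le4$. This means $4\varepsilon^2/(1-\varepsilon^2)\le g(d_1)$. Now use $g(d_1)\le\beta d_1$ and $d_1\le1/n$.

(iii) Here $L=g(d_j)-d_j^2$. By $u_1\ge0$ and Lemma 4(i),
$$2(d_j-d_1)\le g(d_j)-g(d_1)\le d_j^2.$$
Also $L=\beta d_j(1-d_j)+d_j^2\ge g(d_1)-d_1^2$. Hence the left side of (5) is at least $u(N)\ge x(N)\ge v(N)=1$. ∎

**Remarks:** A second seller of any size restores the flow of customers that a full merger destroys. Lemma 2 shows that a third seller costs more than it can bring in. So the supplier keeps at most one rival, and that rival is nearly the weakest.

By (ii), the grand coalition fails in a large industry even when customers are quite loyal. As $\varepsilon\to1$, condition (5) becomes a bound on the Herfindahl index and the smallest share:
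$$2\sum_id_i^2+nd_1(4-3d_1)\le3 .$$
For $n=2$, condition (5) reads $2d_2^2\ge1$. This is the threshold $d_2\ge(1+\sqrt2)d_1$ of Wadhwa et al. (2024).

### 5.2 Individual Wholesale Prices

Let $W^*=\max\{4,\ F(d_1)+d_1^2\}$. This is the larger of the total worths of $\mathbb P_{\mathbb G}$ and $\mathbb P_1$. Consider the inequalities
$$\sum_{i=1}^m\big(W^*-F(d_i)\big)\ge t_m^2,\qquad m=2,\dots,n.\tag{6}$$

**Theorem 2 [Individual prices].** *(i) Assume A.1. If (6) holds, then each of $\mathbb P_{\mathbb G}$ and $\mathbb P_1$ whose total worth equals $W^*$ is stable.*

*(ii) In the individual-price game, no other partition is stable. If (6) fails, no partition is stable.*

*Proof.* (i) Take $W=W^*$. By its definition $u_1\ge d_1^2$, so $u(T_m)\ge t_m^2$ for every $m\ge1$. For $|T|=m$, Lemma 4(i) then gives
$$u(T)\ge t_m^2+2(d_T-t_m)\ge d_T^2 .$$

Among the vectors $(x_i)_{i\in N}$ with $x\le u$ and $x(T)\ge d_T^2$ for all $T\subseteq N$, choose one minimizing $x(N)$. Call $T$ *tight* if $x(T)=d_T^2$. Every $i$ lies in a tight set, since otherwise $x_i$ could be lowered. The union of two tight sets is tight, because
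$$x(T\cup T')\le d_T^2+d_{T'}^2-d_{T\cap T'}^2\le d_{T\cup T'}^2 .$$
Thus $x(N)=1$. Put $x_S=W-1$. In the case of $\mathbb P_1$ we have $u_1=d_1^2$, so $x_1=d_1^2$. In either case we have a configuration.

By (3), no set of manufacturers blocks it. Neither does $\mathbb G$ or $\{S\}$, since $W\ge4$. No $\mathbb G\setminus\{i\}$ blocks, since $x_i\le u_i$.

Suppose that $\mathbb G\setminus B$ blocks, with $2\le|B|<n$. Put $b=d_B$ and $a=1-b$. By (3),
$$g(b)-L<x(B)=1-x(N\setminus B)\le1-a^2.\tag{7}$$
Since $1-a^2=2ab+b^2$, inequality (7) gives $L>(\beta-2)ab+b^2$. Since $x\le u$, Lemma 4(ii) gives $L\le(\beta-2)b^2/2$. Together these imply
$$a<\frac{\beta-4}{2(\beta-2)}\,b\le\frac b3,$$
so $b>3/4$. Now $u_1\ge d_1^2$ and $d_1\le a<1/4$ give $L\le\beta ab+a^2$. Therefore $g(b)-L\ge2b^2-a^2>1-a^2$, contradicting (7).

(ii) In this game $v(T)=d_T^2$, so stability requires $u(T)\ge d_T^2$ for all $T$. Taking $T=\{1\}$ gives $W\ge F(d_1)+d_1^2$, and $v(\mathbb G)=4$ gives $W\ge4$.

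Suppose $\mathbb P_j$ is stable with $j\ne1$. Then $u_1\ge d_1^2$ and Lemma 4(i) give $2(d_j-d_1)\le d_j^2-d_1^2$, so $d_j=d_1$. But then $u_1+u_j=2d_1^2<(d_1+d_j)^2$, a contradiction.

By Theorem 1, a stable partition is therefore $\mathbb P_{\mathbb G}$ or $\mathbb P_1$, and it has $W=W^*$. Taking $T=T_m$ gives (6). ∎

**Corollary 1.** *Fix the shares in the individual-price game. The values of $\varepsilon$ for which a stable partition exists form an interval containing $0$. Within this interval, the stable partition is $\mathbb P_{\mathbb G}$ for $\varepsilon<\varepsilon_0$ and $\mathbb P_1$ for $\varepsilon>\varepsilon_0$, where $\varepsilon_0\in(0,1)$ is the unique root of $F(d_1)+d_1^2=4$.*

*Proof.* The quantity $F(d_1)+d_1^2$ increases strictly in $\varepsilon$, from below $4$ to infinity. Also
$$W^*-F(d_i)=\max\{4-F(d_i),\ g(d_i)-g(d_1)+d_1^2\},$$
and both entries are nonincreasing in $\varepsilon$. At $\varepsilon=0$ the first entry is $g(d_i)\ge2d_i$, so (6) holds. ∎

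**Remarks:** Three manufacturers can show all three phases. For the shares $(0.20,0.23,0.57)$, the grand coalition is stable up to $\varepsilon\approx0.43$. Then $\mathbb P_1$ is stable up to $\varepsilon\approx0.73$, and nothing is stable afterwards. The inequality that fails is the one with $m=2$: the two small manufacturers are too similar.

### 5.3 A Common Wholesale Price

**Theorem 3 [Common price].** *Consider the common-price game with $7/8\le\varepsilon<1$, and put $d_{n+1}=1$. The partition $\mathbb P_j$ is stable if and only if*
$$\sum_{i=1}^m\big(g(d_i)-g(d_j)+d_j^2\big)\ge\phi(t_m,d_{m+1}),\qquad m=1,\dots,n.\tag{8}$$
*In that case, paying each manufacturer $x_i=g(d_i)-g(d_j)+d_j^2$ and giving the remainder to the supplier is stable. No partition other than the $\mathbb P_j$ is stable.*

*Proof.* The last sentence follows from Theorem 1, since $\varepsilon^2>2(1-\varepsilon)d_1$.

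For $\mathbb P_j$, the summand in (8) is $u_i$. By Lemma 3, (8) says that $u(T_m)\ge v(T_m)$. It is therefore necessary, by (4).

Conversely, assume (8) and take $x_i=u_i$. Then $x_j=d_j^2$, so this is a configuration. If $T\subseteq N$ and $|T|=m$, then $\mu_T\le d_{m+1}$. Lemmas 3 and 4 give
$$u(T)\ge\phi(t_m,d_{m+1})+2(d_T-t_m)\ge\phi(d_T,d_{m+1})\ge v(T).$$
So no set of manufacturers blocks.

Next, $L=g(d_j)-d_j^2>0$ and $g(d_i)\le\beta d_i$. For nonempty $B\subseteq N$, it follows that
$$x(\mathbb G\setminus B)=K-\sum_{i\in B}g(d_i)+(|B|-1)L\ge K-\beta=\frac{8\varepsilon-4}{1-\varepsilon^2}>4 .$$
Also $x(\mathbb G)>F(d_j)\ge K-\beta$. Hence neither $\{S\}$ nor $\mathbb G$ blocks. Each $\mathbb G\setminus\{i\}$ receives exactly its pessimal worth.

Finally let $2\le|B|<n$, and split $B$ into two followers. There are then three sellers. The matrix $Q$ has eigenvalue $1-\varepsilon$ on the constant vectors and $1+\varepsilon/2$ on their orthogonal complement. The leader earns at most the total revenue, and $\|\mathbf d\|^2\le1$. So
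$$v(\mathbb G\setminus B)\le\max_p\,p^\top(4\mathbf d-Qp)=\frac4{3(1-\varepsilon)}+\frac{4(\|\mathbf d\|^2-1/3)}{1+\varepsilon/2}\le\frac{4(2-\varepsilon)}{(1-\varepsilon)(2+\varepsilon)} .$$
The right side is at most $K-\beta$ exactly when $3\varepsilon^2+2\varepsilon\ge4$, which holds for $\varepsilon\ge7/8$. ∎

**Remarks:** A common price weakens the threats of small manufacturers, and this can create stability. Take the shares $(0.01,0.01,0.49,0.49)$ and $\varepsilon\ge7/8$. Under individual prices nothing is stable. Under a common price the two small manufacturers have joint pessimal worth zero, and both $\mathbb P_1$ and $\mathbb P_2$ are stable.

### 5.4 Large Markets

Let the market sizes be independent and uniform on $[1,\rho]$, with $\rho>1$. Normalize and sort them to obtain the shares. Fix $\varepsilon\in(0,1)$, and put
$$\rho_c=\frac{9+\varepsilon}{7-\varepsilon},\qquad\theta=\frac{1+\varepsilon}{2(\rho^2-1)} .$$

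**Theorem 4 [Large markets].** *The following hold as $n\to\infty$.*

*(i) If $\rho<\rho_c$, then with probability tending to one, no game satisfying A.1 with these shares has a stable partition.*

*(ii) If $\rho>\rho_c$, then $\theta<1$, and in the individual-price game*
$$\Pr(\text{a stable partition exists})\longrightarrow\sqrt{1-\theta}\;e^{-\theta/2}.$$

*(iii) If $\rho>\rho_c$ and $\varepsilon\ge7/8$, then in the common-price game the number of stable partitions converges in distribution to $1+\mathrm{Poisson}(\theta/2)$.*

The proof is in the Appendix.

**Remarks:** For $\varepsilon$ near one, $\rho_c$ is near $5/3$, well below the ratio $1+\sqrt2$ needed for two manufacturers. Under individual prices, stability remains random however large the industry is, because it depends on the gaps between the few smallest manufacturers. For example, with $\rho=2$ and $\varepsilon$ near one, the limit in (ii) is about $0.69$. A common price removes the threats of these firms. By (iii), it also allows a manufacturer other than the weakest to be the one left out.

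## 6 Conclusions

In the game studied here, the stable vertical merger found for two manufacturers is the first case of a general rule: the supplier merges with all manufacturers except at most one. The rule holds for every $n$ and $\varepsilon$, and for every game satisfying A.1. Whether a stable partition exists depends on the distribution of shares and on the wholesale contract.

The conclusions rest on the assumption, inherited from Wadhwa et al. (2024), that merged manufacturers sell at one price. For a common wholesale price and $\varepsilon<7/8$, Theorem 1 gives necessary conditions and Theorem 2(i) gives sufficient ones, but we have no exact criterion. Unequal price sensitivities, positive costs and shutdown decisions also remain to be studied.

## APPENDIX

**Proof of Lemma 1.** The matrix $Q$ is positive definite, and $Q^{-1}\ge0$ entrywise by the Neumann series. Let $E$ be the set of followers. If the leader sells, denote its coordinate by $0$.

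Put $y=4\mathbf d-Qz$ and $\xi=p-z$. Then $\xi$ is supported on $E$, and $D=y-Q\xi$. Each follower's utility is strictly concave in its own price, with first-order condition $\xi_C=D_C$. Thus the equilibrium is unique, and it is given by $\xi=Jy$, where $J$ is $(I+Q_{EE})^{-1}$ padded with zeros.

Let $R=Q^{-1}-J$. For $y\ne0$,
$$y^\top Jy=\max_{\operatorname{supp}\xi\subseteq E}\{2y^\top\xi-\xi^\top(I+Q)\xi\}\le y^\top(I+Q)^{-1}y<y^\top Q^{-1}y .$$
So $R$ is positive definite. The leader earns
$$z^\top D=(4\mathbf d-y)^\top Ry=4\mathbf d^\top R\mathbf d-(y-2\mathbf d)^\top R(y-2\mathbf d).\tag{9}$$

(i) The unique maximizer of (9) is $y=2\mathbf d$, that is, $z=2Q^{-1}\mathbf d\ge0$. The Neumann series gives $(I+Q_{EE})^{-1}\ge I/2$ entrywise, so $\xi_C\ge d_C$ on $E$. A leader that sells has $D_0=2\mathbf d_0+\delta\sum_E\xi_C\ge2\mathbf d_0$. In particular, the quote is admissible.

(iii) With at most one follower, the common-price restriction is vacuous. For $k=1$ we have $R=1$ in $\mathbb P_{\mathbb G}$, and $R=1/2$, $\xi=1$ in $\{\{S\},N\}$. For two sellers and one follower, put $a=1-b$. Then $\xi_B=b$ and
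$$4\mathbf d^\top R\mathbf d=\frac{4(a^2+2\varepsilon ab+b^2)}{1-\varepsilon^2}-2b^2=F(b).$$

(ii) Now $z$ is constant on $E$. Form $\hat{\mathbf d}$ by replacing each follower's share with $b/r$, and let $\hat y=4\hat{\mathbf d}-Qz$. The matrices $Q$ and $R$ are invariant under permutations of $E$. Hence the leader's utility is (9) with $\hat{\mathbf d},\hat y$ in place of $\mathbf d,y$. If $\eta$ is the common value of $\hat y$ on $E$, then
$$\xi_C=\frac{\eta}{2-(r-1)\delta}+\frac{4(d_C-b/r)}{2+\delta}.$$

First impose only the constraints $\xi_C\ge0$, which amount to a lower bound on $\eta$. After maximizing over $\hat y_0$, if it is present, the utility is a strictly concave quadratic in $\eta$ with its maximum at $2b/r$. The optimal $\eta$ is therefore the larger of $2b/r$ and the lower bound. This gives the stated demands. It remains to check that this quote is admissible.

If the leader sells, row $0$ of $J$ vanishes. The first-order condition in $\hat y_0$ then gives $p_0=(2Q^{-1}\hat{\mathbf d})_0\ge0$.

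If $\eta=2b/r$, then $z=2Q^{-1}\hat{\mathbf d}\ge0$. Otherwise some $\xi_C$ is zero. A wholesale price $q\le0$ would make $y$, and hence $\xi$, positive on $E$. So $q>0$.

Finally, the average follower demand $\bar\xi$ is either
$$\frac{2b/r}{2-(r-1)\delta}\qquad\text{or}\qquad\frac{4(b/r-\min_Ed_C)}{2+\delta}.$$
Both are at most $2b/r$. If the leader sells, let $\zeta$ be the average of $p-2Q^{-1}\hat{\mathbf d}$ over $E$. Coordinate $0$ of this vector is zero, so the demand equations give
$$\bar\xi=2b/r-(1-(r-1)\delta)\zeta,\qquad D_0=2\mathbf d_0+r\delta\zeta.$$
Thus $\zeta\ge0$ and $D_0>0$. ∎

**Proof of Lemma 3.** We first record that, for $t>0$,
$$c\,(t-\kappa(1-\mu))^+<t\quad\Longrightarrow\quad t<\frac{c\kappa}{c-1}(1-\mu)\le\frac{1-\mu}3.\tag{10}$$
The function $\phi$ is continuous and clearly nondecreasing in $\mu$. On its smooth pieces, $\partial\phi/\partial t$ is $2t$, or $0$, or $2c^2(t-\kappa(1-\mu))$. In the last case it is at most $2ct<2$, by (10). This proves the Lipschitz bound.

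Let $t=d_T$ and $\mu=\mu_T$. In any partition containing $T$, Lemma 1(ii) gives $D_T\ge(\xi_T^*)^+$. We show that $D_T^2\ge\phi(t,\mu)$ in each case.

- If $T$ is the only follower, then $D_T=t$.
- Suppose the leader sells and $r\ge2$. Then $\delta=\varepsilon/r\le\varepsilon/2$, $b\le1-\mu$, and
$$\xi_T^*=\frac4{2+\delta}(t-\kappa_rb),\qquad\kappa_r=\frac1{2r}\Big(1-\frac{\varepsilon}{2-\varepsilon+\varepsilon/r}\Big).$$
Both factors of $\kappa_r$ are positive and decrease in $r$, so $\kappa_r\le\kappa_2=\kappa$. Hence $D_T\ge c(t-\kappa(1-\mu))^+$.
- Suppose the supplier is alone and $k\ge2$. Then
$$\xi_T^*=\frac4{2+\delta}\Big(t-\frac{2-2\varepsilon-\delta}{2k(2-\varepsilon)}\Big).$$
For $k=2$ the subtracted term is negative, so $D_T\ge t$. For $k\ge3$ it is at most $(1-\varepsilon)/(3(2-\varepsilon))\le1/27$. At least two manufacturers then lie outside $T$, so $\mu\le1/2$ and $\kappa(1-\mu)>1/24$. As $\delta\le\varepsilon/2$, we again have $D_T\ge c(t-\kappa(1-\mu))^+$.

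Thus $v(T)\ge\phi(t,\mu)$. If $\phi(t,\mu)=t^2$, equality follows from (3).

Otherwise, merge the supplier with a weakest manufacturer outside $T$, and let all remaining manufacturers outside $T$ form a second follower. By (10), this follower has share $1-\mu-t>t$. So $T$ has the smaller value of $\xi^*$, and Lemma 1(ii) gives
$$D_T=(\xi_T^*)^+=c(t-\kappa(1-\mu))^+.\qquad∎$$

**Proof of Theorem 4.** We use the following result (Vysotsky, 2006). Let $Z_l$ be the partial sums of independent standard exponential variables, and put
$$Y_k=\frac2{k(k+1)}\sum_{l=1}^kZ_l,\qquad V=\inf_{k\ge1}Y_k .$$
Then $\Pr(V\ge s)=\sqrt{1-s}\,e^{-s/2}$ for $0\le s\le1$. In particular, $V$ has no atom in $(0,1)$.

Let $\Gamma_i$ be the partial sums of one sequence of independent standard exponentials. For each $n$, the sorted sizes have the joint law of
$$X_i=1+(\rho-1)\Gamma_i/\Gamma_{n+1},\qquad i=1,\dots,n.$$
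We work with this coupling and take $Z_l=\Gamma_{l+1}-\Gamma_1$. All limits below hold almost surely. Put $\sigma=(1+\rho)/2$, so that
$$\theta=\frac2{\beta(\rho-1)\sigma},\qquad\text{and}\qquad\theta\sigma^2<1\iff\rho>\rho_c .$$
Equality $\theta\sigma^2=1$ holds only at $\rho=\rho_c$.

The strong law gives $Y_k\to1$, and $X_i=1+(\rho-1)i/n+o(1)$ uniformly in $i$. Hence $\sum_iX_i\sim n\sigma$. Also $d_n\le\rho/n$. Uniformly in $2\le i\le n$,
$$g(d_i)-g(d_1)\sim\beta(d_i-d_1)\sim\frac{2Z_{i-1}}{\theta n^2\sigma^2}.\tag{11}$$

Let $\bar X_m$ be the mean of $X_1,\dots,X_m$. Then $\bar X_m=1+(\rho-1)m/(2n)+o(1)$ uniformly in $m$, and
$$t_m^2-md_1^2=\frac{m(m-1)}{(\sum_iX_i)^2}\Big(\bar X_m^2+\frac{\bar X_m^2-X_1^2}{m-1}\Big).$$
The last fraction is $o(1)$, uniformly in $2\le m\le n$. Therefore, uniformly in this range,
$$\Lambda_{n,m}:=\frac{\sum_{i\le m}(g(d_i)-g(d_1))}{t_m^2-md_1^2}\sim\frac{Y_{m-1}}{\theta\big(1+(\rho-1)m/(2n)\big)^2}.\tag{12}$$

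For $n>2/\varepsilon^2$, Theorem 1(ii) shows that $F(d_1)>4$. So $\mathbb P_{\mathbb G}$ is unstable and $W^*=F(d_1)+d_1^2$. Condition (6) then reads $\min_m\Lambda_{n,m}\ge1$, and condition (5) reads $\Lambda_{n,n}\ge1$.

(i) By (12), $\Lambda_{n,n}\to1/(\theta\sigma^2)<1$. So (5) eventually fails, and Theorem 1 leaves no stable partition.

(ii) Here $\theta<\sigma^{-2}<1$. We claim that
$$\min_{2\le m\le n}\Lambda_{n,m}\longrightarrow\theta^{-1}\min\{V,\sigma^{-2}\}.$$
For the upper bound, take $m$ fixed or $m=n$ in (12). For the lower bound, fix $m_0$. The terms with $m\le m_0$ converge to $Y_{m-1}/\theta\ge V/\theta$. The remaining terms are at least $(1+o(1))\inf_{k\ge m_0}Y_k/(\theta\sigma^2)$. Letting $m_0\to\infty$ proves the claim.

By Theorem 2, a stable partition eventually exists if $V>\theta$, and eventually does not exist if $V<\theta$. Vysotsky's formula gives the limit.

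(iii) For large $n$, we have $\phi(t_m,d_{m+1})=0$ whenever $t_m\le1/24$. In particular, the first inequality in (8) is
$$g(d_j)-g(d_1)\le d_j^2.\tag{13}$$
We show that, for large $n$, (13) implies all the other inequalities in (8).

Under (13), the $i$-th summand of (8) is at least $g(d_i)-g(d_1)\ge0$. This settles the indices with $t_m\le1/24$. If $t_m>1/24$, then $m\ge n/(24\rho)$. By (12), $\Lambda_{n,m}\ge(1+o(1))/(\theta\sigma^2)$ uniformly over such $m$. Since $md_1^2\le1/n$ and $\theta\sigma^2<1$, eventually
$$\sum_{i\le m}\big(g(d_i)-g(d_1)\big)=\Lambda_{n,m}(t_m^2-md_1^2)\ge t_m^2\ge\phi(t_m,d_{m+1}).$$

By Theorem 3, the stable partitions are thus eventually the $\mathbb P_j$ that satisfy (13). These include $\mathbb P_1$. Uniformly in $j\ge2$, (11) gives
$$\frac{g(d_j)-g(d_1)}{d_j^2}\sim\frac{2Z_{j-1}}{\theta X_j^2}.$$
Since $X_j\le\rho$ and $Z_l\to\infty$, only a bounded set of indices $j$ can satisfy (13), and $X_j\to1$ on that set. Almost surely no $Z_l$ equals $\theta/2$. So the number of stable partitions is eventually
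$$1+\#\{l\ge1:Z_l\le\theta/2\}.$$
The $Z_l$ are the points of a Poisson process of rate one, which completes the proof. ∎
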